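# Between Identical and Independent Haar Transforms: The Optimal MSE Is Uncomputable

Claude

*Autonomous unpublished manuscript*

**Abstract.** Orthogonal approximate message passing (OAMP) has been developed for systems whose Haar transforms are identical (multiple measurement vectors, MMV) or independent (multiple transforms, MT). This paper asks which joint laws of the transforms give the largest and the smallest mean-square error (MSE), for a correlated Gaussian source and ports with common singular values. Identical transforms are always the worst. Independent transforms can be almost as bad while another joint law is almost perfect. The smallest MSE is uncomputable. Under strong enough compression, no algorithm can distinguish sources for which some joint law recovers 99% of the signal energy from sources for which none recovers more than 1%.

We also classify all rational spectra. Unless the spectrum is flat, the smallest MSE cannot be approximated to within a certain constant. Whether it equals the MSE of a flat spectrum of the same power is a semidefinite feasibility problem if the spectrum is symmetric about its mean, and is undecidable otherwise. An application to relays carrying BPSK streams is given.

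## I. Introduction

### A. Problem Formulation

Consider $K$ signals $X=[\mathbf x_1,\dots,\mathbf x_K]\in\mathbb R^{N\times K}$, each with its own orthogonal transform:
$$\boldsymbol\xi_k=V_k\mathbf x_k,\qquad \Gamma_k:\ \mathbf y_k=\Lambda\boldsymbol\xi_k+\mathbf n_k,\qquad \Phi:\ \text{the rows of $X$ are IID }\mathcal N(0,\Sigma).\tag{1}$$
We call $k$ a port. The noise is standard Gaussian. The transforms are independent of the source and the noise, and the receiver knows them.

The *spectrum* is a fixed list $w=(w_1,\dots,w_q)$ of nonnegative rationals. The block length $N$ is a multiple of $q$, and $\Lambda\succeq0$ is diagonal, with $\Lambda^2$ repeating the list $N/q$ times. Let $\bar w$ be the mean of the list and $z_i=w_i-\bar w$. The spectrum is *flat* if $z=0$, *symmetric* if $z$ and $-z$ agree up to order, and *asymmetric* otherwise. *Compression ratio $\delta$* means that $w_i\in\{0,1\}$ and $\bar w=\delta$.

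The normalized MSE is
$$D=\frac{\mathrm E\|X-\mathrm E\{X|\mathbf y_1,\dots,\mathbf y_K\}\|_F^2}{N\operatorname{tr}\Sigma}.$$
Let $D^*(\Sigma)$ be the infimum of its mean over all $N$ and all joint laws of $(V_1,\dots,V_K)$ with Haar marginals. Algorithms receive a nonzero rational $\Sigma\succeq0$, of any size, as input.

### B. OAMP with Identical or Independent Transforms

OAMP [2] was extended to MMV and MT problems by Cheng, Liu, Liang, Manton and Ping [1]. System (1) is their MMV problem when the $V_k$ are identical, and their MT problem when the $V_k$ are independent. They describe these cases as two extremes and leave partially correlated transforms open. Identical and independent Gaussian matrices were compared in [3], where replica analysis gives the same MSE for a jointly sparse source.

These works evaluate a given ensemble. We ask whether MMV and MT are also the extremes of performance and, if they are not, whether some counterpart of state evolution describes the true extremes.

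### C. Transform Design and Undecidability

Choosing the transforms at a fixed block length is a distributed Karhunen–Loève problem [4]. Linear decentralized estimation of this kind is NP-hard in general [5]. This does not exclude a formula for a memoryless source at large block length.

Undecidability is known for network coding [6]. The closest result in spirit is the recent uncomputability of Gaussian network capacity [7], which also encodes matrix equations by projections. We know of no earlier result on the optimum in (1), or on how its computability depends on the spectrum.

Our starting points are the theorem MIP\*=RE [8] and its refinements [9], [10]. Three other ideas are borrowed:

- Sec. IV is a matrix version of the reduction from label cover to sparse solutions of linear systems [12].
- Sec. V uses Walsh vectors in the manner of Steiner frames [13].
- Theorem 9 uses Tsirelson's anticommuting matrices [14].

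### D. Contributions of This Paper

We show that MMV is the worst joint law (Theorem 7), and that MT can be nearly as bad (Example 8). We then prove that $D^*\le\varepsilon$ cannot be distinguished from $D^*\ge1-\varepsilon$ at small compression ratios (Theorem 10). Since $0\le D^*\le1$, this gap is as large as possible.

Let $D_{\rm flat}$ be the MSE when $\Lambda^2$ is replaced by $\bar wI$. It is a lower bound on $D^*$. Theorems 9 and 16 give the following classification.

| Spectrum | Is $D^*=D_{\rm flat}$? | Value of $D^*$ |
|---|---|---|
| Flat | Always | Closed form |
| Symmetric, not flat | Semidefinite feasibility | Uncomputable, with a constant gap |
| Asymmetric | Undecidable at every SNR | Uncomputable, with a constant gap |

In particular, $1/2$ is the only compression ratio in $(0,1)$ at which the first question is decidable. The last row rests on a rigidity property of asymmetric spectra, proved in the Appendix.

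### E. Notation

We put $\tau(A)=N^{-1}\operatorname{tr}A$, also for matrices made of $N\times N$ blocks. Further, $|A|=(A^*A)^{1/2}$, $\|A\|_1=\tau|A|$ and $\|A\|_2^2=\tau(A^*A)$. Distances between matrices refer to $\|\cdot\|_2$.

Projections are orthogonal. A PVM is a finite family of projections with sum $I$. For Hermitian $H$, $\operatorname{rd}(H)$ is its spectral projection on $(1/2,\infty)$. It is a nearest projection to $H$, and $\|H-\operatorname{rd}(H)\|_2\le2\|H^2-H\|_2$.

Complex PVMs can be made real by doubling the dimension. Positive constants $c,C$, and those in $O(\cdot)$, depend only on $w$ unless stated otherwise.

## II. Preliminaries

### A. Designs and the Flat Bound

**Definition 1.** A *design* is a deterministic tuple $(V_1,\dots,V_K)$. Write
$$W_k=V_k^{\rm T}\Lambda^2V_k=\bar wI+Z_k.$$
A real symmetric matrix is *admissible* if it has the eigenvalues of $\Lambda^2-\bar wI$. Any admissible matrices can serve as the $Z_k$.

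**Lemma 2.** $D^*$ is the infimum of $D$ over all designs.

*Proof.* The mean of $D$ under a joint law is at least this infimum. Conversely, $X$ and $OX$ have the same law for orthogonal $O$, so $(V_1O,\dots,V_KO)$ has the same MSE as $(V_1,\dots,V_K)$. If $O$ is Haar, so is every $V_kO$. ∎

Write $\Sigma=USU^{\rm T}$, where $U$ has orthonormal columns and $S=\operatorname{diag}(\sigma_e)\succ0$. Define a block matrix $\mathcal Z$ by
$$\mathcal Z_{ee'}=\sum_kU_{ke}U_{ke'}Z_k.\tag{2}$$
Put $G_0=(S^{-1}+\bar wI)^{-1}\otimes I$. The posterior covariance of $XU$ is $G=(G_0^{-1}+\mathcal Z)^{-1}$. Hence $D=\tau(G)/\operatorname{tr}\Sigma$ and $D_{\rm flat}=\tau(G_0)/\operatorname{tr}\Sigma$.

**Lemma 3.** Every design satisfies
$$\Big(\frac{\sigma_{\min}}{1+w_{\max}\sigma_{\min}}\Big)^3\|\mathcal Z\|_2^2\le\operatorname{tr}\Sigma\cdot(D-D_{\rm flat})\le\sigma_{\max}^3\|\mathcal Z\|_2^2 .$$

*Proof.* We have $G=G_0-G_0\mathcal ZG_0+G_0\mathcal ZG\mathcal ZG_0$. The middle term is traceless because every $Z_k$ is. The eigenvalues of $G_0$ and $G$ lie between $\sigma_{\min}/(1+w_{\max}\sigma_{\min})$ and $\sigma_{\max}$. ∎

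**Note.** At compression ratio $\delta$, observing one more port lowers a posterior covariance by a matrix of rank at most $\delta N$. If that covariance is $\preceq I$, its $\tau$ drops by at most $\delta$.

### B. Projection Games

In a two-player game, a pair of questions $(u,v)$ is drawn from a rational distribution, and the players answer without communicating. The *value* is the supremum of the winning probability over finite-dimensional entangled strategies.

In a *projection game*, the answers $(a,b)$ win when $b=f_{uv}(a)$ for given maps $f_{uv}$. We take the two question sets to be disjoint and discard questions that are never asked. A *perfect solution* consists of a real PVM $\{P_{u,a}\}_a$ for every question, such that
$$\sum_{a:f_{uv}(a)=b}P_{u,a}=P_{v,b}\quad\text{for every asked pair $(u,v)$ and every $b$.}\tag{3}$$
If real matrices $R_{u,a}\succeq0$ satisfy $\sum_aR_{u,a}\preceq I$ for every question, then measuring a maximally entangled state gives
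$$\text{value}\ \ge\ \mathrm E_{(u,v)}\sum_a\tau\big(R_{u,a}R_{v,f_{uv}(a)}\big).\tag{4}$$

The next lemma is a standard consequence of known results.

**Lemma 4.** For every $\eta>0$ there are an integer $a_\eta$ and a computable map from Turing machines to projection games with at most $a_\eta$ answers per question, with the following property. The game has a perfect solution if the machine halts, and has value at most $\eta$ otherwise.

*Proof.* We use two theorems.

(a) By [8], [9] (see also [10, Sec. 1 and Thm. 2.2]), a machine can be computably mapped to a game whose number of answers is bounded by an absolute constant. If the machine does not halt, the value is at most $1/2$. If it halts, there are finite-dimensional PVMs, one per question, such that for each asked pair the projections commute and rejected answer pairs have product zero.

(b) By [11], for every $\gamma>0$ there is $\gamma'>0$ such that the $L$-fold parallel repetition of any projection game of value at most $1-\gamma$ has value at most $(1-\gamma')^L$.

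We may assume that every asked pair in (a) has an accepted answer pair. Otherwise the machine does not halt, and we substitute a fixed game of value at most $1/2$ with this property.

Now oracularize the game. The first player receives both questions $(i,j)$ and returns an accepted pair. The second receives $(1,i)$ or $(2,j)$, with equal probability, and must return the matching component. In the halting case, the products of the commuting projections form a perfect solution.

Suppose a projective strategy with state $\psi$ loses this game with probability $\gamma$. Let $P^{ij}_a$ be the first player's measurement of the first component, and let $j'$ be an independent copy of $j$ given $i$. Comparing both $P^{ij}$ and $P^{ij'}$ with the second player's measurement for $(1,i)$ gives
$$\mathrm E\sum_a\|(P_a^{ij}-P_a^{ij'})\psi\|^2\le16\gamma .$$
Using $P^{ij'}$ against the measurement for $(2,j)$ is a legal strategy for the original game. It loses with probability at most $(\sqrt{2\gamma}+4\sqrt\gamma)^2\le30\gamma$. Thus $\gamma\ge1/60$ in the non-halting case.

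Finally apply (b). Tensor products preserve (3). ∎

### C. Matrix Colourings

For a multigraph $\mathcal G$, let
$$\operatorname{def}(\mathcal G)=\inf\ \operatorname*{avg}_{\text{edges }uv}\ \sum_{a=1}^3\tau(P_{u,a}P_{v,a}).$$
The infimum is over all dimensions and all complex three-outcome PVMs at the vertices.

**Theorem 5 (known).**

(i) There are an absolute constant $c_0>0$ and a computable map from Turing machines to multigraphs such that $\operatorname{def}(\mathcal G)=0$ if the machine halts, and $\operatorname{def}(\mathcal G)\ge c_0$ otherwise.

(ii) For some graph, $\operatorname{def}(\mathcal G)=0$ and the infimum is not attained.

Part (i) is the 3-colouring case of [10, Thm. 4.14], in its version for the assignment algebra, with rational edge weights written as multiplicities. Part (ii) follows by applying the reduction of [16] to the synchronous game of [15].

We attach a *symbol* $(u,a)$ to each vertex and colour, and a symbol $(uv,a)$ to each edge and colour. Each edge $uv$ contributes five *triples*:

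- the three symbols of $u$;
- the three symbols of $v$;
- $\{(u,a),(v,a),(uv,a)\}$ for $a=1,2,3$.

Let $J$ be the number of triples, counted with repetition.

**Lemma 6.** Let each symbol $j$ carry at most $n$ projections $Q_{j,i}$. For a triple $t$, put $\theta_t=\|\sum_{j\in t}\sum_iQ_{j,i}-I\|_2$. Then there are PVMs of the same dimension whose average edge cost is at most $C_n\operatorname{avg}_t\sqrt{\theta_t}$.

*Proof.* Constants here depend only on $n$. Let $H$ be the sum of the projections in $t$. The sum of $\|QQ'\|_2^2$ over ordered pairs of distinct members equals $\tau(H(H-I))=O(\theta_t)$. So the matrices $H_j=\sum_iQ_{j,i}$, $j\in t$, are idempotent and mutually orthogonal up to $O(\sqrt{\theta_t})$.

For a vertex $u$ with triple $t$, put $T=\sum_aaH_{(u,a)}$. For each fixed polynomial $p$,
$$\Big\|p(T)-\sum_ap(a)H_{(u,a)}\Big\|_2=O(\sqrt{\theta_t}).$$
Partition $\mathbb R$ according to the nearest point of $\{1,2,3\}$, and let $\chi_a$ be the indicators of the parts. Each $\chi_a(x)$ differs from the corresponding Lagrange polynomial by at most $C|(x-1)(x-2)(x-3)|$. Hence the PVM $P_{u,a}=\chi_a(T)$ is within $O(\sqrt{\theta_t})$ of $H_{(u,a)}$. The remaining triples of an edge $uv$ then bound $\tau(P_{u,a}P_{v,a})$. ∎

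## III. Identical Transforms, Independent Transforms and the Flat Bound

### A. MMV Is the Worst Joint Law

**Theorem 7.** Every design satisfies
$$D\le\frac1{q\operatorname{tr}\Sigma}\sum_{e,i}\frac{\sigma_e}{1+w_i\sigma_e},$$
with equality for identical transforms.

*Proof.* By continuity we may assume $\Sigma\succ0$. Put $A=\Sigma^{-1}\otimes I$ and $B=\bigoplus_kW_k$. The Golden–Thompson inequality [17] gives
$$\tau\big((A+B)^{-1}\big)=\int_0^\infty\tau\big(e^{-t(A+B)}\big)dt\le\int_0^\infty\tau(e^{-tA}e^{-tB})\,dt .$$
All $W_k$ have the same eigenvalues, so the last integrand is $q^{-1}\sum_{e,i}e^{-t(1/\sigma_e+w_i)}$. For identical transforms, $A$ and $B$ commute and equality holds. ∎

### B. MT Can Be Nearly as Bad

**Example 8.** Let $\delta=1/2$, let $\mathbf s,\boldsymbol\nu$ be independent standard Gaussian vectors, and take
$$\mathbf x_1=g^4\mathbf s,\qquad \mathbf x_2=g\mathbf s+g^3\boldsymbol\nu,\qquad\mathbf x_3=g^3\boldsymbol\nu .$$
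As $g\to\infty$, port 1 carries almost all the energy, and the MSE of MMV tends to $1/2$.

If $V_2=V_3$ and $W_2=I-W_1$, then $\mathbf y_2-\mathbf y_3$ cancels $\boldsymbol\nu$ and reveals the half of $\mathbf s$ that port 1 misses. Thus $D^*\to0$.

Now let the transforms be independent. Ports 2 and 3 add
$$H=g^2\big[W_2-W_2(W_2+W_3+tI)^{-1}W_2\big],\qquad t=g^{-6},$$
to the precision matrix of $\mathbf s$. By asymptotic freeness [18], the spectrum of $W_2+W_3$ tends to the arcsine law on $[0,2]$ as $N\to\infty$. Since the two transforms are exchangeable,
$$\mathrm E\,\tau(H)=\frac{g^2t}2\,\mathrm E\,\tau\big((W_2+W_3+tI)^{-1}\big)\to\frac{g^2}2\sqrt{\frac t{t+2}}\le\frac1{2g}.$$
By the Note in Sec. II-A, the large-system MSE of MT also tends to $1/2$ as $g\to\infty$.

### C. Symmetric Spectra

**Theorem 9.** Let the spectrum be symmetric and not flat. Then $D^*=D_{\rm flat}$ if and only if some $R\succeq0$ with unit diagonal satisfies $\sum_{k,l}\Sigma_{kl}^2R_{kl}=0$. In that case the bound is attained at $N=2^Kq$.

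*Proof.* From (2),
$$\sum_{k,l}\Sigma_{kl}^2\,\tau(Z_kZ_l)=\|(S^{1/2}\otimes I)\mathcal Z(S^{1/2}\otimes I)\|_2^2 .$$
If $D^*=D_{\rm flat}$, then $\|\mathcal Z\|_2\to0$ along some sequence of designs, by Lemma 3. Any limit point of $R_{kl}=\tau(Z_kZ_l)/\tau(Z_1^2)$ is feasible.

Conversely, let $R$ be the Gram matrix of unit vectors $\mathbf r_k\in\mathbb R^K$. Take anticommuting, traceless, real symmetric involutions $\gamma_1,\dots,\gamma_K$ of size $2^K$, and put
$$Z_k=\operatorname{diag}(z)\otimes\sum_jr_{kj}\gamma_j .$$
The second factor is a traceless involution, so $Z_k$ is admissible by the symmetry of $z$. Also $\tau(Z_kZ_l)=R_{kl}\tau(Z_1^2)$, so $\mathcal Z=0$. ∎

This criterion is decidable by quantifier elimination over the reals.

## IV. Optimal Transforms under Strong Compression

**Theorem 10.** For every $\varepsilon>0$ there is $\delta_0>0$ with the following property. At any fixed compression ratio $0<\delta\le\delta_0$, no algorithm accepts all $\Sigma$ with $D^*\le\varepsilon$ and rejects all $\Sigma$ with $D^*\ge1-\varepsilon$.

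The construction extends Example 8. Interference hides a target signal, and any design that cancels the interference yields a good strategy for a game.

It suffices to obtain the thresholds $2\varepsilon$ and $1-3\varepsilon$ for rational $\varepsilon<1/5$. Put $\beta=8/\varepsilon$ and $T=8\beta/\varepsilon$. Choose integers $M,T'$ such that
$$T/M\le\varepsilon^2/32,\qquad T\sqrt{2T\beta/T'}\le\varepsilon^2/32.\tag{5}$$
Use Lemma 4 with $\eta=\varepsilon^4/(1024\beta T^2T')$, and set $\delta_0=\min(\varepsilon,1/a_\eta)$.

### A. The Source

For a question $u$ of either player, let $p_u$ be half the probability that it is asked. Thus $\sum_up_u=1$. Choose rational $g_u>0$ with $p_u/\varepsilon\le g_u^2\le2p_u/\varepsilon$.

A *check* $\ell(\alpha)=\sum\ell_{u,a}\alpha_{u,a}$ is one of the linear forms
$$\sum_{a:f_{uv}(a)=b}\alpha_{u,a}-\alpha_{v,b}\qquad\text{or}\qquad\sum_b\alpha_{v,b}-\sum_{u,a}p_u\alpha_{u,a}.\tag{6}$$
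There is a check of the first kind for each asked pair $(u,v)$ and answer $b$. There is one of the second kind for each question $v$ of the second player.

A *profile* is a family of integers $\mu_{u,a}\ge0$ with $\delta\sum_a\mu_{u,a}\le2$ for all $u$. There are finitely many profiles, and each defines a source as follows. Let $\mathbf s$ and the $\boldsymbol\nu_\ell$ be independent standard Gaussian vectors. Create $\mu_{u,a}$ helper ports of type $(u,a)$, each carrying
$$\mathbf x_k=g_u\Big(\mathbf s+\frac M{p_u}\sum_\ell\ell_{u,a}\boldsymbol\nu_\ell\Big).$$
Add one target port carrying an integer multiple of $\mathbf s$, so large that this port has at least a fraction $1-\varepsilon$ of the total energy. The resulting $\Sigma$ is rational.

Any linear estimate from the helpers can be written as $\hat{\mathbf s}=\sum_k(p_u/g_u)B_k\mathbf y_k$, where $u$ is the question of port $k$. Put
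$$A_{u,a}=\sum_{k\text{ of type }(u,a)}B_k\Lambda V_k,\qquad A=\sum_{u,a}p_uA_{u,a},\qquad\beta_u=\sum_{k\text{ at }u}\|B_k\|_2^2 .$$
Then
$$\hat{\mathbf s}=A\mathbf s+M\sum_\ell\ell(A_\bullet)\boldsymbol\nu_\ell+\text{noise},\tag{7}$$
where $\ell(A_\bullet)=\sum\ell_{u,a}A_{u,a}$. The noise power per entry lies between $\frac\varepsilon2\sum_up_u\beta_u$ and $\varepsilon\sum_up_u\beta_u$.

### B. From Solutions to Designs

**Lemma 11.** If the game has a perfect solution, then $D^*\le2\varepsilon$ for some profile.

*Proof.* By taking copies, assume that the dimension $N$ of the solution is a multiple of $q$. Put $\mu_{u,a}=\lceil\tau(P_{u,a})/\delta\rceil$. This is a profile because $\delta a_\eta\le1$.

Split $P_{u,a}$ into $\mu_{u,a}$ projections $P_k$ of rank at most $\delta N$. Choose $V_k$ so that the projection $W_k$ dominates $P_k$, and take $B_k=P_kV_k^{\rm T}$. Then $A_{u,a}=P_{u,a}$, $A=I$ and $\beta_u=1$, and all checks vanish. By (7), $\mathbf s$ is estimated with MSE at most $\varepsilon$. The helper signals contribute at most $\varepsilon$ to $D$. ∎

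### C. From Designs to Strategies

**Lemma 12.** If the game has value at most $\eta$, then $D^*\ge1-3\varepsilon$ for every profile.

*Proof.* Fix a design, and let $\hat{\mathbf s}$ be the posterior mean given the helpers. The error covariance is then $I-A$, so $0\preceq A\preceq I$. If $\tau(A)<\varepsilon$, the Note in Sec. II-A gives
$$D\ge(1-\varepsilon)(1-\varepsilon-\delta)\ge1-3\varepsilon .$$
We assume $\tau(A)\ge\varepsilon$ and construct a strategy that wins with probability at least $2\eta$.

Since $\mathrm E\|\hat{\mathbf s}\|^2\le N$, equation (7) gives
$$\sum_\ell\|\ell(A_\bullet)\|_2^2\le M^{-2},\qquad\sum_up_u\beta_u\le2/\varepsilon.\tag{8}$$
Call $u$ good if $\beta_u\le\beta$. By Markov's inequality, both questions are good with probability at least $1/2$.

*First player.* Let $F_{u,a}$ be the sum of $W_k$ over the ports of type $(u,a)$. Let $H_u$ be the spectral projection of $\sum_aF_{u,a}$ on $[0,T']$. Since $\sum_a\tau(F_{u,a})\le2$, we have $\tau(I-H_u)\le2/T'$. Set
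$$R_{u,a}=H_uF_{u,a}H_u/T' .$$
These matrices sum to at most $I$.

*Second player.* Set $R_{v,b}=0$ unless $v$ is good. For good $v$, the profile and Cauchy–Schwarz give
$$\sum_b\operatorname{rank}A_{v,b}\le2N,\qquad\sum_b\|A_{v,b}\|_1\le\sqrt{2\beta}\le\beta .$$
Let $\Pi$ project onto the orthogonal complement of two families:

- the left singular vectors of all the $A_{v,b}$ with singular value above $T$;
- the eigenvectors of $\sum_b|A_{v,b}|$ with eigenvalue above $T$.

Each family has at most $N\beta/T$ members, so $\tau(I-\Pi)\le\varepsilon/4$. Also $A_{v,b}^{\rm T}\Pi A_{v,b}\preceq T|A_{v,b}|$. With $C_b=\Pi A_{v,b}\Pi$, this gives
$$\sum_b\|\Pi A_{v,b}\|_2^2\le T\beta,\qquad\sum_bC_b^{\rm T}C_b\preceq T^2I.\tag{9}$$
Set $R_{v,b}=C_b^{\rm T}C_b/T^2$. This choice does not depend on $u$.

The second check in (6), together with (8), gives
$$\sum_b\tau(C_b)\ge\tau(\Pi A)-1/M\ge\varepsilon/2 .$$
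Moreover $\tau(C_b)\le\|C_b\|_2(\operatorname{rank}C_b/N)^{1/2}$. By Cauchy–Schwarz,
$$\sum_b\tau(\Pi A_{v,b}C_b^{\rm T})=\sum_b\|C_b\|_2^2\ge\varepsilon^2/8.\tag{10}$$

*Winning probability.* Let $(u,v)$ be an asked pair with both questions good. We make two changes on the left of (10).

First insert $H_u$ before $C_b^{\rm T}$. By (9), this changes the sum by at most $\sqrt{T\beta}\cdot T\sqrt{2/T'}$. Then replace $A_{v,b}$ by $\sum_{a:f_{uv}(a)=b}A_{u,a}$. By (8) and (9), this changes it by at most $T/M$.

Write $b(k)=f_{uv}(a)$ for a port of type $(u,a)$. From (5) and Cauchy–Schwarz,
$$\frac{\varepsilon^2}{16}\le\sum_{k\text{ at }u}\tau\big(\Pi B_k\Lambda V_kH_uC_{b(k)}^{\rm T}\big)\le\Big(\beta T^2T'\sum_a\tau(R_{u,a}R_{v,f_{uv}(a)})\Big)^{1/2}.$$
The last sum is therefore at least $4\eta$. By (4), the value is at least $2\eta$, a contradiction. ∎

*Proof of Theorem 10.* Given a machine, run the supposed algorithm on the sources of all profiles. By Lemmas 11 and 12, it rejects all of them exactly when the machine does not halt. This would make non-halting recursively enumerable, which is impossible. ∎

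**Note.** At fixed $N$, the existence of a design with $D<1-\varepsilon$ is decidable. So even among sources with $D^*\le\varepsilon$, no computable function of $\Sigma$ bounds the block length needed to recover more than a fraction $\varepsilon$ of the energy.

## V. Optimal Transforms for an Arbitrary Spectrum

Throughout this section the spectrum is fixed and not flat.

### A. Realizing Linear Equations

A *form* in matrix unknowns $Y_j$ is an average $Y_e=|e|^{-1}\sum_{j\in e}Y_j$ over a nonempty multiset $e$.

**Lemma 13.** Given a list of forms of total size $L=\sum_e|e|$, one can compute a matrix $U$ with orthonormal columns $\mathbf u_e$. It has one column per form and at most $16L$ *padding* columns. Every $\mathbf u_e\mathbf u_e^{\rm T}$ is rational, and the matrix $\mathcal Z$ in (2) has the following properties.

(i) For any admissible $Y_j$, some design has $\mathcal Z_{ee}=Y_e$ for every form and all other blocks zero.

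(ii) For any design, there are admissible $Y_j$ with
$$\sum_{\text{forms }e}\|\mathcal Z_{ee}-Y_e\|_2^2\le4q^2\sum_{\text{padding }e,e'}\|\mathcal Z_{ee'}\|_2^2 .$$

*Proof.* Suppose $Y_j$ occurs $d_j\ge1$ times. Give it $r_j$ ports, where $r_j$ is the power of 4 in $[4d_j,16d_j)$. Index these ports by binary strings $k$, and consider the orthonormal Walsh vectors
$$\mathbf h_{j,\alpha}(k)=r_j^{-1/2}(-1)^{\alpha\cdot k}.$$
Assign a different $\alpha$ to each occurrence of $Y_j$. The column of a form $e$ is $|e|^{-1/2}$ times the sum of the Walsh vectors of its occurrences.

For each unused $(j,\alpha)$, create $q-1$ new ports. Its padding column is $q^{-1/2}$ times the sum of $\mathbf h_{j,\alpha}$ and the unit vectors of these ports. Orthonormality and rationality are immediate.

(i) Put $Z_k=Y_j$ on the $r_j$ ports of $j$. On each associated set of $q-1$ new ports, put the matrices obtained from $Y_j$ by cyclically shifting its eigenvalue list. These sum to $-Y_j$. The claim follows from the orthogonality of the Walsh vectors.

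(ii) Let $\hat Z_j(\gamma)=r_j^{-1}\sum_k(-1)^{\gamma\cdot k}Z_k$, summed over the ports of $j$. The block between distinct padding columns $(j,\alpha)$ and $(j,\alpha')$ is $\hat Z_j(\alpha+\alpha')/q$. Every $\gamma\ne0$ arises from at least $r_j-2d_j\ge r_j/2$ ordered pairs. By Parseval's identity,
$$\sum_j\sum_k\|Z_k-\hat Z_j(0)\|_2^2\le2q^2\sum_{\text{padding }e,e'}\|\mathcal Z_{ee'}\|_2^2 .$$
Let $Y_j$ be the $Z_k$ nearest to the mean $\hat Z_j(0)$. Replacing the mean by $Y_j$ at most doubles the left side. Finally, the matrices $\mathcal Z_{ee}-Y_e$ are the diagonal blocks of a compression of $\bigoplus_{j,k}(Z_k-Y_j)$, and compression does not increase $\|\cdot\|_2$. ∎

### B. The Equations of a Graph

For an asymmetric spectrum, let $m\ge3$ be the least odd integer with $\sum_iz_i^m\ne0$. It exists because power sums determine a multiset. For a symmetric spectrum, put $m=1$. Repeat the lists $w$ and $z$ to length $n=6mq$, ordered so that $z_1=\max_iz_i>0$.

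Let $\mathcal G$ be a multigraph. For each symbol $j$ and each $i\le n/3$, introduce $n-1$ unknowns $Y_{j,i,r}$, and put
$$F_{j,i}=\frac1{nz_1}\sum_{r=1}^{n-1}Y_{j,i,r},\qquad E_{j,i}=F_{j,i}+\frac In .$$
For admissible unknowns, these matrices have operator norm $O(1)$, and
$$\tau(F_{j,i})=0,\qquad E_{j,i}\preceq I.\tag{11}$$

For a triple $t$, list the matrices of its three symbols as $F_{t,1},\dots,F_{t,n}$, and likewise $E_{t,i}$. Introduce an unknown $Y_{t,\pi}$ for each permutation $\pi$ of $\{1,\dots,n\}$. Impose
$$\sum_iF_{t,i}=0,\qquad\sum_\pi Y_{t,\pi}=0,\qquad\sum_iw_{\pi(i)}F_{t,i}+\sum_{\pi'\ne\pi}Y_{t,\pi'}=0\quad\text{for all }\pi.\tag{12}$$
Given the first two equations, the third says that $\sum_iz_{\pi(i)}F_{t,i}=Y_{t,\pi}$. All coefficients in (12) are nonnegative rationals. After scaling, each left side is therefore a form of size $O(1)$.

For each $(t,i)$, add one more form, called a *probe*: $\kappa F_{t,i}$, where $\kappa=nz_1/(n-1)$.

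Apply Lemma 13 to all these forms. Let $\Pi_0$ project onto the span of the equation and padding columns, and $\Pi_1$ onto the span of the probe columns. Both are rational and have rank $O(J)$. Let $\mathcal Z_0$ be the principal submatrix of $\mathcal Z$ belonging to $\Pi_0$, and put
$$\rho^2=\|\mathcal Z_0\|_2^2/J .$$

**Lemma 14.** If $\operatorname{def}(\mathcal G)=0$, there is a sequence of designs with $\mathcal Z$ block diagonal and $\rho\to0$. In these designs every probe block equals $\kappa(E-I/n)$ for a projection $E$ with $\tau(E)=1/n$.

*Proof.* Take real PVMs with edge costs tending to zero. After a direct sum over the three cyclic shifts of the colours, all projections have $\tau=1/3$. For the symbol $(uv,a)$, choose a projection with $\tau=1/3$ that is orthogonal to both $P_{u,a}$ and $P_{v,a}$. Every symbol $j$ now has a projection $P_j$.

Put $E_{j,i}=P_j\otimes\mathbf e_i\mathbf e_i^{\rm T}$, where $\mathbf e_i$ runs through the standard basis of $\mathbb R^{n/3}$. Split $I-E_{j,i}$ into $n-1$ projections of equal rank. Let $Y_{j,i,r}$ have eigenvalue $z_1$ on $E_{j,i}$, and the $r$th cyclic shift of $(z_2,\dots,z_n)$ on these pieces. Then $\sum_rY_{j,i,r}=nz_1(E_{j,i}-I/n)$, as required.

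Within a triple, the $n$ projections $E_{t,i}$ are asymptotically orthogonal, so their sum approaches $I$. The eigenvalue distribution of the bounded matrix $\sum_iz_{\pi(i)}E_{t,i}$ tends to that of $z$. Its distance to the nearest admissible matrix thus tends to zero, and we take that matrix as $Y_{t,\pi}$. All residuals in (12) tend to zero. Apply Lemma 13(i). ∎

For an arbitrary design, take the unknowns from Lemma 13(ii) and define
$$\rho_t^2=\Big\|\sum_iF_{t,i}\Big\|_2^2+\sum_\pi\Big\|\sum_iz_{\pi(i)}F_{t,i}-Y_{t,\pi}\Big\|_2^2,\qquad\Delta_t=\sum_i\tau(E_{t,i}^2-E_{t,i}^3).$$
Lemma 13(ii) gives $\operatorname{avg}_t\rho_t^2=O(\rho^2)$, and (11) gives $\Delta_t\ge0$. Put $\Delta=\operatorname{avg}_t\Delta_t$.

**Lemma 15.** There is $c_1>0$, depending only on $w$, such that the following hold for every design.

(i) If $\operatorname{def}(\mathcal G)\ge c_0$, then $\rho^2+\Delta\ge c_1$.

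(ii) If $\operatorname{def}(\mathcal G)\ge c_0$ and the spectrum is asymmetric, then $\rho^2\ge c_1$.

(iii) If $\rho=0$ and the spectrum is asymmetric, then some PVMs have zero edge cost.

*Proof.* For (i), take $Q_{j,i}=\operatorname{rd}(E_{j,i})$. By (11), each of these matrices satisfies $\|E^2-E\|_2^2\le C\tau(E^2-E^3)$. Hence $\theta_t\le\rho_t+C\sqrt{\Delta_t}$, and Lemma 6 gives $c_0\le C(\rho^2+\Delta)^{1/4}$.

For (ii) and (iii), divide the $n/3$ matrices $F_{j,i}$ of each symbol into consecutive $m$-tuples. Give the symbol the projections $\operatorname{rd}(T_{\mathcal I}^*T_{\mathcal I})$ from Lemma 18 in the Appendix. That lemma bounds $\theta_t$ by a function of $\rho_t$ that vanishes as $\rho_t\to0$. Since $\theta_t$ is bounded, Markov's inequality and Lemma 6 give (ii). If $\rho=0$, then all $\theta_t=0$, which gives (iii). ∎

### C. The Classification

**Theorem 16.** For every non-flat spectrum there is $c>0$ such that the following hold.

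(i) No algorithm computes $D^*(\Sigma)$ to within $c$ for all $\Sigma$.

(ii) Let the spectrum be asymmetric, and fix any rational $\sigma>0$. No algorithm distinguishes
$$D^*=D_{\rm flat}\qquad\text{from}\qquad D^*\ge D_{\rm flat}+c\,\sigma^2/(1+\sigma)^3,$$
even when $\Sigma$ is $\sigma$ times a projection.

(iii) For an asymmetric spectrum, some rational $\Sigma$ has $D^*=D_{\rm flat}$ although no design attains this value.

*Proof.* For (ii), take $\Sigma=\sigma\Pi_0$, so that $\operatorname{tr}\Sigma=O(\sigma J)$. Combine Theorem 5(i) with Lemmas 3, 14 and 15(ii). For (iii), use the graph of Theorem 5(ii) and Lemma 15(iii) instead.

For (i), take $\Sigma=\Pi_0+\sigma_1\Pi_1$ with a small rational $\sigma_1>0$. Put
$$\epsilon=(\sigma_1^{-1}+\bar w)^{-1},\qquad\Psi=\operatorname{tr}\Sigma\cdot(D-D_{\rm flat})/J .$$
For $|x|\le\max_i|z_i|$, let
$$f(x)=(\epsilon^{-1}+x)^{-1}-\epsilon=-\epsilon^2x+\epsilon^3x^2-\epsilon^4x^3+O(\epsilon^5).$$
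A diagonal block of the inverse of a positive definite matrix dominates the inverse of that block. Apply this to the $\Pi_0$ block and to each probe. Lemma 3 then gives, for some $c_2>0$,
$$\Psi\ge c_2\rho^2+\frac1J\sum_{\text{probes }e}\tau f(\mathcal Z_{ee}).\tag{13}$$
If $\mathcal Z$ is block diagonal, the reverse inequality holds with $1$ in place of $c_2$.

Every $\mathcal Z_{ee}$ is traceless. By Lemma 13(ii), the last term of (13) equals
$$\operatorname*{avg}_t\sum_i\big[\epsilon^3\kappa^2\tau(F_{t,i}^2)-\epsilon^4\kappa^3\tau(F_{t,i}^3)\big]+O(\epsilon^3\rho+\epsilon^5).$$
For any zero-sum $\xi\in\mathbb C^n$, any symmetric $F_i$ and a uniform permutation $\pi$,
$$\mathrm E_\pi\Big\|\sum_i\xi_{\pi(i)}F_i\Big\|_2^2=\frac{\sum_i|\xi_i|^2}{n(n-1)}\Big(n\sum_i\|F_i\|_2^2-\Big\|\sum_iF_i\Big\|_2^2\Big).\tag{14}$$
Taking $\xi=z$ gives $\sum_i\tau(F_{t,i}^2)=1-\frac1n+O(\rho_t)$. Expanding $\Delta_t$ then gives
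$$\sum_i\tau(F_{t,i}^3)=\big(1-\tfrac1n\big)\big(1-\tfrac2n\big)-\Delta_t+O(\rho_t).$$

Put $\Psi_0=(1-\frac1n)[\epsilon^3\kappa^2-\epsilon^4\kappa^3(1-\frac2n)]$. Since $C\epsilon^3\rho\le\frac{c_2}2\rho^2+O(\epsilon^6)$, every design satisfies
$$\Psi\ge\Psi_0+\tfrac{c_2}2\rho^2+\kappa^3\epsilon^4\Delta-C\epsilon^5 .$$
If the machine does not halt, Lemma 15(i) gives
$$\inf\Psi\ge\Psi_0+c_1\kappa^3\epsilon^4-C\epsilon^5$$
for small $\epsilon$. If it halts, Lemma 14 gives $\inf\Psi\le\Psi_0+C\epsilon^5$.

Fix $\sigma_1$ so small that these bounds are separated. Since $\operatorname{tr}\Sigma=O(J)$, the two cases are separated in $D^*$ by a constant, around a computable threshold. ∎

## VI. Application: Relays with Multiple BPSK Streams

Let $\mathbf s_1,\dots,\mathbf s_d$ have IID uniform $\pm1$ entries. Relay $k$ receives $\mathbf x_k=\sqrt\sigma\sum_eU_{ke}\mathbf s_e$, where $U$ has algebraic entries and orthonormal columns. It applies $V_k$ and forwards the result over the link $\Gamma_k$ in (1). Let $D_{\rm B}$ be the MMSE per symbol, and $D_{\rm B}^*$ its infimum over all block lengths and joint laws with Haar marginals.

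**Theorem 17.** For an asymmetric spectrum and every sufficiently small rational $\sigma>0$, no algorithm computes $D_{\rm B}^*$ from $U$ to within $c\sigma^2$.

*Proof.* The best linear receiver has the Gaussian MSE $D$ for $\Sigma=\sigma UU^{\rm T}$. By Theorem 16(ii), it suffices to show that $0\le D-D_{\rm B}\le C\sigma^3$ for every design.

Stack the observations as $\mathbf y=H\mathbf s+\mathbf n$, and put $\gamma=2\sigma w_{\max}$ and $B=H/\sqrt\gamma$. We may generate $\mathbf y$ in two steps:
$$\mathbf u=\sqrt\gamma\,\mathbf s+\mathbf n',\qquad\mathbf y=B\mathbf u+\mathbf n''.$$
Here $\mathbf n'$ is standard Gaussian, and $\mathbf n''$ is independent Gaussian with covariance $\Omega=I-BB^{\rm T}\succeq I/2$. Write
$$\mathrm E\{\mathbf s|\mathbf u\}=\tanh(\sqrt\gamma\,\mathbf u)=\frac{\sqrt\gamma}{1+\gamma}\mathbf u+\mathbf r,\qquad\mathrm E\,r_i^2=O(\gamma^3).$$
The gradient of the log-density of $\mathbf u$ is $-\mathbf u/(1+\gamma)+\sqrt\gamma\,\mathbf r$. The gradient of its log-posterior has posterior mean zero, so
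$$\big[(1+\gamma)^{-1}I+B^{\rm T}\Omega^{-1}B\big]\,\mathrm E\{\mathbf u|\mathbf y\}=B^{\rm T}\Omega^{-1}\mathbf y+\sqrt\gamma\,\mathrm E\{\mathbf r|\mathbf y\}.$$
Hence $\mathrm E\{\mathbf s|\mathbf y\}$ differs from a linear function of $\mathbf y$ by a vector of norm at most $(1+\gamma)\|\mathrm E\{\mathbf r|\mathbf y\}\|$. Its mean square per entry is $O(\gamma^3)$, and this bounds $D-D_{\rm B}$. ∎

## VII. Conclusion

Among all joint laws of Haar transforms, identical transforms maximize the Gaussian MSE, while independent transforms need not come close to minimizing it. No recursion or formula that can be evaluated to a prescribed accuracy gives the minimum for all sources, unless the spectrum is flat. The symmetry of the spectrum determines whether equality with the flat bound is decidable.

Our constructions use an unbounded number of ports, and the constants in Theorem 16 are small. Computability for a fixed number of ports, and the largest undecidable gap at a given compression ratio, remain open.

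## Appendix: Rigidity of Asymmetric Spectra

Let the spectrum be asymmetric, with $m$, $n$ and $z\in\mathbb R^n$ as in Sec. V-B. Put $\omega=e^{2\pi\mathrm i/m}$. Let $F_1,\dots,F_n$ be real symmetric matrices of operator norm $O(1)$, and put $T(\xi)=\sum_i\xi_iF_i$. For a tuple $\mathcal I=(i_0,\dots,i_{m-1})$ of distinct indices, put $T_{\mathcal I}=\sum_s\omega^sF_{i_s}$.

Below, $o(1)$ tends to zero with $\rho$, uniformly in $N$ and the $F_i$.

**Lemma 18.** Suppose that $T(z')$ is within $\rho$ of an admissible matrix for every rearrangement $z'$ of $z$. Then every $T_{\mathcal I}^*T_{\mathcal I}$ is within $o(1)$ of a projection. Moreover, for every partition of $\{1,\dots,n\}$ into $m$-tuples, $\sum_{\mathcal I}T_{\mathcal I}^*T_{\mathcal I}$ is within $o(1)$ of $I$.

*Proof.* Call $\xi\in\mathbb C^n$ *cyclic* if its nonzero entries are the $m$th roots of unity, each taken once or each taken twice. Write $\xi^\pi$ for a uniformly random rearrangement of $\xi$.

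*Step 1: two averages.* Use (14) first with $z$ and then with any zero-sum $\xi$. This gives
$$\mathrm E_\pi\|T(\xi^\pi)\|_2^2=\frac{1+o(1)}n\sum_i|\xi_i|^2.\tag{15}$$
Next, $\mathrm E_\pi\tau(T(\xi^\pi)^m)$ is a symmetric homogeneous polynomial of degree $m$ in $\xi$. Expand it in products of the power sums $p_j=\sum_i\xi_i^j$. Since $m$ is odd, every product other than $p_m$ has a factor $p_j$ with $j<m$ odd. Such factors vanish at $z$ and at all cyclic vectors.

Evaluating at $z$ shows that the coefficient of $p_m$ is $1/n+o(1)$. For cyclic $\xi$ we have $p_m=\sum_i|\xi_i|^2$. Therefore
$$\mathrm E_\pi\,d(T(\xi^\pi))=o(1),\qquad\text{where }d(T)=\|T\|_2^2-\operatorname{Re}\tau(T^m).\tag{16}$$

*Step 2: eigenvalues.* Let $\xi$ be cyclic, and put $\zeta=\operatorname{Re}(e^{\mathrm i\varphi}\xi)$ for real $\varphi$. This vector has zero sum and at most $2m$ nonzero entries, all in $[-1,1]$.

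Let $h=\min(\max_iz_i,-\min_iz_i)>0$. Both extreme values of $z$ occur at least $2m$ times, so
$$\sum_i(h\zeta_i-x)_+\le\sum_i(z_i-x)_+\ \ (x\ge0),\qquad\sum_i(x-h\zeta_i)_+\le\sum_i(x-z_i)_+\ \ (x\le0).$$
Thus $h\zeta$ is majorized by $z$, and so is $-h\zeta$. Both are convex combinations of rearrangements of $z$ [17]. Hence $\pm hT(\zeta)$ are within $\rho$ of symmetric matrices with spectrum in $[\min_iz_i,\max_iz_i]$. One of the two signs shows that $T(\zeta)$ is within $\rho/h$ of a matrix $\preceq I$.

In a Schur basis, write $T(\xi)=\operatorname{diag}(\lambda_j)+R$, with $R$ strictly upper triangular. The matrix $T(\zeta)$ is the Hermitian part of $e^{\mathrm i\varphi}T(\xi)$. Comparing diagonals gives
$$\frac1N\sum_j\big(\operatorname{Re}(e^{\mathrm i\varphi}\lambda_j)-1\big)_+^2\le\rho^2/h^2 .$$
The $\lambda_j$ are bounded, so integrating over $\varphi$ yields $N^{-1}\sum_j(|\lambda_j|-1)_+=o(1)$.

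*Step 3: projections.* In the same basis,
$$d(T(\xi))\ge\|R\|_2^2+\frac1N\sum_j|\lambda_j|^2\big(1-|\lambda_j|^{m-2}\big).$$
By Step 2, the negative terms on the right total $o(1)$. So $d(T(\xi))\ge-o(1)$ for every cyclic $\xi$. The number of rearrangements is fixed, so (16) forces $d(T(\xi))=o(1)$ for each of them.

It follows that $\|R\|_2=o(1)$, and that the mean distance of $|\lambda_j|$ from $\{0,1\}$ is $o(1)$. Therefore $T(\xi)^*T(\xi)$ is within $o(1)$ of a projection. This includes the first claim.

*Step 4: orthogonality.* For disjoint $\mathcal I$ and $\mathcal I'$, each matrix $T_{\mathcal I}+\omega^sT_{\mathcal I'}$ comes from a cyclic vector. Averaging the conclusion of Step 3 over $s$ shows that $T_{\mathcal I}^*T_{\mathcal I}+T_{\mathcal I'}^*T_{\mathcal I'}$ is within $o(1)$ of a matrix $\preceq I$.

Let $Q,Q'$ be the projections nearest to the two summands. Then $\tau(Q(Q+Q'))\le\tau(Q)+o(1)$, so $\|QQ'\|_2=o(1)$.

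Consequently, for every partition, $H=\sum_{\mathcal I}T_{\mathcal I}^*T_{\mathcal I}$ is within $o(1)$ of a projection, and $\tau(H)\le1+o(1)$. By (15), the mean of $\tau(H)$ over all partitions is $1+o(1)$. Thus $\tau(H)=1+o(1)$ for each partition, and $H$ is within $o(1)$ of $I$. ∎
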